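\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Jm}{J_{\min}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\sym}{sym}

\title{\bf An exact concave dual formulation for the non-linear Kirchhoff-Love plate under arbitrary loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a concave duality principle for the clamped non-linear Kirchhoff-Love plate which holds for all square integrable loads. There is no duality gap, the dual maximum is attained, and the resulting conditions for global optimality are necessary and sufficient. The dual variable is an equilibrated membrane force tensor which depends on $m$ amplitudes of the deflection. In terms of a dimensionless energy $\E$ of the loads, $m\le 51\sqrt{\E}$ adaptively chosen amplitudes suffice, as do $m\le 32\,\E$ Fourier amplitudes. Both orders of growth are optimal. In particular, the dual problem with a single membrane tensor has a gap for an open set of loads, on every domain. The last section gives a semidefinite formulation which is exact at a finite degree for generic loads.
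\end{abstract}

\section{Introduction}

This article concerns duality and global optimality for the non-linear Kirchhoff-Love model of a clamped plate. The energy of this model is not convex. Minimizers exist for all loads by a theorem of Rabier \cite{Ra}; see also \cite{Ci,GM}.

The use of convex analysis for such models goes back to Bielski and Telega \cite{BT,Te}, whose complementary energy principles require a positive definite membrane force tensor $N_0$ at the critical point. Gao \cite{Ga} expressed global extremum criteria through a gap function. Botelho \cite{B17,B19,B21} obtained sufficient conditions which allow compression. Our starting point is the main result of \cite{B21}, Theorem 3.2 there. It asserts that a critical point is a global minimizer, with no gap to a concave dual problem, if $N_0+KI$ is positive definite and $K>0$ makes a certain quadratic functional positive. These hypotheses force $K$ to lie below the first buckling load (Remark \ref{rem:old}). The theorem gives no information when no such critical point exists.

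We obtain a concave duality principle with no hypothesis on the loads or on the membrane forces. The dual tensor is allowed to depend on $m$ linear amplitudes of the deflection, and the situation of \cite{B21} is covered by $m=0$. With the dimensionless load energy $\E$ defined in \eqref{eq:E}, the results are the following.
\begin{itemize}
\item For all loads, duality is exact with $m\le51\sqrt{\E}$ amplitudes, each chosen in view of the preceding ones. This characterizes all global minimizers (Theorem \ref{thm:main}, the main result). The same holds with $m\le 32\,\E$ Fourier amplitudes fixed in advance (Theorem \ref{thm:fixed}).
\item Both bounds are optimal up to constant factors. With fewer amplitudes the gap can be a fixed fraction of the load energy (Theorem \ref{thm:sharp}). Thus the enlargement of the dual variable cannot be avoided.
\item For an open dense set of transverse loads, the minimum equals the value of a semidefinite problem involving finitely many tensor fields (Theorem \ref{thm:sdp}).
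\end{itemize}

Several ideas come from elsewhere. Freezing finitely many modes so that the remaining problem is convex is the classical Lyapunov-Schmidt or saddle point reduction \cite{Am}, and Theorem \ref{thm:fixed} is a quantitative dual form of it. The square root bound needs a different argument. It is inspired by the proximal point method \cite{Ro} and by the conditioning of semidefinite relaxations in \cite{BRS}. The last section follows Lasserre \cite{La} and Nie \cite{Ni}, with a splitting into low modes and a tail as in \cite{GC}. Other sum-of-squares relaxations of integral functionals are studied in \cite{CBFG,FF}.

We now describe the primal problem, which is that of \cite[Section 3]{B21}. The middle surface $\Omega\subset(0,\ell)^2$ is a bounded Lipschitz domain, the thickness is $h$, and the Lam\'e constants are $\lambda,\mu>0$. Greek indices take the values $1,2$ and are summed when repeated. A displacement is
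$$u=(u_\alpha,w)\in U=W_0^{1,2}(\Omega;\R^2)\times W,\qquad W=W_0^{2,2}(\Omega).$$
With $e(\cdot)$ the symmetric gradient, its membrane strain and membrane force are
$$\gamma(u)=e(u_1,u_2)+\tfrac12\nabla w\otimes\nabla w,\qquad N(u)=H\gamma(u).$$
The membrane and bending tensors are
$$H\xi=c_1(\operatorname{tr}\xi)I+c_2\xi,\qquad \mathbf h=\frac{h^2}{3}H,\qquad c_1=\frac{4h\lambda\mu}{\lambda+2\mu},\quad c_2=4h\mu .$$
For loads $P,P_1,P_2\in L^2(\Omega)$, the potential energy is
$$J(u)=\frac12\int_\Omega \big(H\gamma(u):\gamma(u)+\mathbf h\nabla^2w:\nabla^2w\big)\,dx-\langle w,P\rangle_{L^2}-\langle u_\alpha,P_\alpha\rangle_{L^2}.$$
We write $\Jm=\inf_UJ$.

Finally, we fix some notation. Let $Y$ be the space of symmetric $2\times2$ tensor fields in $L^2(\Omega)$. Put $D=h^2(c_1+c_2)/3$ and $c_H=2c_1+c_2$. We use the Hilbert norms
$$\|w\|_W^2=\int_\Omega\mathbf h\nabla^2w:\nabla^2w\,dx=D\|\Delta w\|_2^2,\qquad \|N\|_Y^2=\int_\Omega H^{-1}N:N\,dx .$$
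Then $\|N\|_2^2\le c_H\|N\|_Y^2$. The norm dual to $\|\cdot\|_W$ is $\|\cdot\|_*$. For $N\in Y$ we set
$$q_N(v)=\|v\|_W^2+\int_\Omega N\nabla v\cdot\nabla v\,dx .$$
The phrase ``$q_N\ge\theta$ on $V$'' means that $q_N(v)\ge\theta\|v\|_W^2$ for all $v\in V$. We write $N\ge0$ if $N$ is positive semidefinite almost everywhere.

\section{On the global minimizers and the size of the loads}

The equilibrated membrane tensors form the closed affine space
$$A^*=\{N\in Y:\ N_{\alpha\beta,\beta}+P_\alpha=0\text{ in }\Omega\}.$$
We begin with a variant of the construction in \cite[Remark 2.1]{B21}.

\begin{remark}
The space $A^*$ contains a positive semidefinite tensor. Extend $P_\alpha$ by zero, put $N_{12}=0$ and
$$N_{11}(x)=\int_0^\ell|P_1(s,x_2)|\,ds-\int_0^{x_1}P_1(s,x_2)\,ds,$$
and define $N_{22}$ from $P_2$ in the same way. Then $N\in A^*$, $N\geq0$ and $\|N\|_2^2\le4\ell^2(\|P_1\|_2^2+\|P_2\|_2^2)$.
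\end{remark}

Let $T$ be the element of least $Y$-norm in $\{N\in A^*:N\ge0\}$. We measure the loads by
\begin{equation}\label{eq:E}
R^2=\|T\|_Y^2+\|P\|_*^2,\qquad \E=\frac{c_H\ell^2}{\pi^4D^2}\,R^2 .
\end{equation}
By the remark, $\sqrt{\E}$ is at most a constant times the $L^2$ norm of the loads. The Lagrangian is
$$L(w,N)=\tfrac12q_N(w)-\tfrac12\|N\|_Y^2-\langle w,P\rangle_{L^2}.$$

For fixed $w$, Korn's inequality shows that $J$ has a unique minimizer in $(u_1,u_2)$. Denote the minimum value by $\Phi(w)$ and the corresponding membrane force by $\hat N(w)$. Then $\hat N(w)\in A^*$, and $\hat N(w)$ is a continuous affine function of $\nabla w\otimes\nabla w\in L^2$. In particular $\Phi$ is a continuous polynomial on $W$. The next statement is known, and we include the short proof.

\begin{thm}\label{thm:exist}
For all $u=(u_\alpha,w)\in U$ and $N\in A^*$,
\begin{equation}\label{eq:id}
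J(u)=L(w,N)+\tfrac12\|N-N(u)\|_Y^2,\qquad \Phi(w)=L(w,N)+\tfrac12\|N-\hat N(w)\|_Y^2 .
\end{equation}
Moreover $L(\cdot,T)\ge-R^2/2$ and $\Jm\le0$. The infimum $\Jm$ is attained, and every minimizer satisfies $\|w\|_W\le2R$.
\end{thm}

\begin{proof}
Equilibrium gives
$$\langle u_\alpha,P_\alpha\rangle_{L^2}=\int_\Omega N:e(u_1,u_2)\,dx=(N,N(u))_Y-\frac12\int_\Omega N\nabla w\cdot\nabla w\,dx .$$
Inserting this in $J$ and completing the square gives \eqref{eq:id}. Since $T\ge0$,
$$\Phi(w)\ge L(w,T)\ge\tfrac12(\|w\|_W-\|P\|_*)^2-\tfrac12R^2 .$$
Together with $J(0)=0$, this proves the bounds and the coercivity of $\Phi$. The embedding $W\subset W^{1,4}(\Omega)$ is compact, so $\Phi-\frac12\|\cdot\|_W^2$ is sequentially weakly continuous. Hence $\Phi$ attains its infimum.
\end{proof}

\section{The duality principles for arbitrary loads}

Let $F\subset W$ be a closed affine subspace with direction space $V$. Define
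$$G_F(N)=\inf_{w\in F}L(w,N).$$
The function $G_F+\frac12\|\cdot\|_Y^2$ is an infimum of continuous affine functions. So $G_F$ is upper semicontinuous and strongly concave. It has a unique maximizer on each closed convex set on which it is not identically $-\infty$.

For $S\in Y$, let $B_V(S)$ be the self-adjoint operator on $V$ with
$$(B_V(S)v,v')_W=\int_\Omega S\nabla v\cdot\nabla v'\,dx .$$
If $q_N$ is coercive on $V$, the infimum defining $G_F(N)$ is a linear plate problem with a unique solution $w_N$. For any fixed $w_F\in F$ we then have
$$G_F(N)=L(w_F,N)-\tfrac12\big(\mathsf r,(I+B_V(N))^{-1}\mathsf r\big)_W,$$
where $\mathsf r\in V$ is the gradient of $L(\cdot,N)$ along $V$ at $w_F$. Thus $G_F$ and $w_N$ are smooth near such an $N$, and the chain rule gives
\begin{equation}\label{eq:env}
G_F'(N)=\partial_NL(w_N,N).
\end{equation}

\begin{defn}
An \emph{amplitude system of order $m\ge0$} is a family of maps $\varphi_k:\R^{k-1}\to W$, $1\le k\le m$, such that
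$$\varphi_1,\ \varphi_2(a_1),\ \dots,\ \varphi_m(a_1,\dots,a_{m-1})$$
are orthonormal in $W$ for each $a\in\R^m$. No regularity of these maps is required. The amplitudes $a=\A(w)$ of $w\in W$ are defined recursively by
$$a_k=(w,\varphi_k(a_1,\dots,a_{k-1}))_W.$$
The system is \emph{fixed} if the maps $\varphi_k$ are constant.
\end{defn}

The fibres $F_a=\A^{-1}(a)$ partition $W$ into closed affine subspaces of codimension $m$. Let $V_a$ be the direction space of $F_a$. The dual variables are the maps $\bN:\R^m\to A^*$. They form a convex set $A_m^*$, on which we define
\begin{equation}\label{eq:dual}
J^*(\bN)=\inf_{a\in\R^m}G_{F_a}(\bN(a))=\inf_{w\in W}L\big(w,\bN(\A(w))\big).
\end{equation}
This functional is concave, being an infimum of concave functionals. By \eqref{eq:id},
\begin{equation}\label{eq:weak}
J^*(\bN)\le\Jm\qquad\text{for all }\bN\in A_m^* .
\end{equation}

\begin{remark}\label{rem:old}
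For $m=0$ the dual problem is to maximize $G_W$ on $A^*$. Let $u_0$ be a critical point of $J$, with deflection $w_0$ and $N_0=N(u_0)$. If $q_{N_0}\ge0$ on $W$, then $w_0$ is a critical point of the convex function $L(\cdot,N_0)$. Hence $G_W(N_0)=J(u_0)$, and duality is exact with $m=0$.

The hypotheses of \cite[Theorem 3.2]{B21} imply this condition. They are that $N_0+KI$ be positive definite and that, for all $z\in W\setminus\{0\}$,
$$J_2^*(z)=-\tfrac12\|zI\|^2+\tfrac{1-\varepsilon_3}{2}\|\Pi(zI)\|^2+\tfrac1{2K}\|\nabla z\|_2^2>0 .$$
Here $0<\varepsilon_3<1$, $\|M\|^2=\int_\Omega\mathbf h^{-1}M:M\,dx$, and $\Pi$ is the orthogonal projection onto the tensors $\operatorname{diag}(\chi_{,22},-\chi_{,11})$, $\chi\in W$. These tensors are orthogonal to $\mathbf h\nabla^2z$. Bessel's inequality therefore gives
$$\|zI\|^2-\|\Pi(zI)\|^2\ge\|\nabla z\|_2^4/\|z\|_W^2 .$$
So $J_2^*(z)>0$ forces $K\|\nabla z\|_2^2<\|z\|_W^2$, and then $q_{N_0}(z)>0$.
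\end{remark}

Two lemmas prepare the main result. For $k\in\mathbb Z^2$ let $\xi_k=2\pi k/\ell$. For an integer $n\ge0$ set
$$W_n=\Big\{v\in W:\int_\Omega v\,e^{-i\xi_k\cdot x}dx=0\text{ for }0<|k|_\infty\le n\Big\},\qquad b_n=\frac{c_H\ell^2}{\pi^4D^2(2n+1)^2}.$$
Trigonometric monomials are linearly independent on $\Omega$, so $W_n$ has codimension $(2n+1)^2-1$. An orthonormal basis of $W_n^\perp$ is a fixed amplitude system, which we call the \emph{$n$-th Fourier system}. Note that $b_nR^2=\E/(2n+1)^2$.

\begin{lem}\label{lem:HS}
For every closed subspace $V\subset W_n$ and every $S\in Y$, the operator $B_V(S)$ is Hilbert-Schmidt, and $\|B_V(S)\|_{HS}^2\le b_n\|S\|_Y^2$.
\end{lem}

\begin{proof}
Extension by zero embeds $W$ isometrically in the space of $\ell$-periodic $W^{2,2}$ functions modulo constants, with squared norm $D\|\Delta v\|_2^2$. After complexification, $V$ lies in the closed span of the orthonormal functions
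$$\chi_k=\frac{e^{i\xi_k\cdot x}}{\sqrt D\,\ell\,|\xi_k|^2},\qquad |k|_\infty>n .$$
Put $\hat S(k)=\ell^{-2}\int_\Omega Se^{-i\xi_k\cdot x}dx$, so that $\sum_k|\hat S(k)|^2=\ell^{-2}\|S\|_2^2$. Then
$$\Big|\int_\Omega S\nabla\chi_k\cdot\overline{\nabla\chi_l}\,dx\Big|^2\le\frac{|\hat S(l-k)|^2}{D^2|\xi_k|^2|\xi_l|^2}\le\frac{|\hat S(l-k)|^2}{2D^2}\big(|\xi_k|^{-4}+|\xi_l|^{-4}\big).$$
Compression to a subspace does not increase the Hilbert-Schmidt norm. Summing over $k$ and $l$, we get
$$\|B_V(S)\|_{HS}^2\le\frac{\ell^2\|S\|_2^2}{16\pi^4D^2}\sum_{|k|_\infty>n}|k|^{-4}.$$
The last sum is at most $8\sum_{j>n}j^{-3}\le8\int_{n+1/2}^\infty t^{-3}dt=16/(2n+1)^2$.
\end{proof}

A \emph{cut} of an affine space $F$ with direction $V$ consists in choosing a unit vector $\varphi\in V$ and replacing $F$ by $\{w\in F:(w,\varphi)_W=t\}$. We choose $\varphi$, while the outcome $t\in\R$ is arbitrary. The next lemma halves the duality gap with a number of cuts proportional to that gap.

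\begin{lem}\label{lem:half}
Let $F$ be a closed affine subspace of finite codimension with direction $V\subset W_n$. Let $0<\varepsilon<\theta$, $g\ge0$ and $\tilde N\in A^*$ satisfy
$$q_{\tilde N}\ge\theta\text{ on }V,\qquad G_F(\tilde N)\ge\Jm-g .$$
There is a rule for making at most $\lfloor b_ng/\varepsilon^2\rfloor$ successive cuts which, whatever their outcomes, ends with a space $F'$, of direction $V'$, and a tensor $N'\in A^*$ such that
$$q_{N'}\ge\theta-\varepsilon\text{ on }V',\qquad G_{F'}(N')\ge\Jm-g/2 .$$
\end{lem}

\begin{proof}
Write $b=b_n$. Let $F^k$ be the space reached after $k$ cuts, with direction $V^k$, so that $F^0=F$. Define
\begin{align*}
\mathcal C^k&=\{N\in A^*:\ \|B_{V^k}(N-\tilde N)\|_{op}\le\varepsilon\},\\
\Psi^k(N)&=G_{F^k}(N)-\frac1{2b}\|B_{V^k}(N-\tilde N)\|_{HS}^2 .
\end{align*}
The set $\mathcal C^k$ is closed and convex, it contains $\tilde N$, and each of its elements satisfies $q_N\ge\theta-\varepsilon$ on $V^k$. The function $\Psi^k$ is smooth and strongly concave on it. Let $N^k$ be the maximizer. We shall maintain the inequality
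\begin{equation}\label{eq:gain}
\Psi^k(N^k)\ge\Jm-g+\frac{k\varepsilon^2}{2b}.
\end{equation}
It holds for $k=0$ because $\Psi^0(\tilde N)=G_F(\tilde N)$.

\emph{Case 1: $\|B_{V^k}(N^k-\tilde N)\|_{op}<\varepsilon$.} Then $N^k$ is a critical point of $\Psi^k$ on $A^*$. Let $w$ minimize $L(\cdot,N^k)$ on $F^k$. By \eqref{eq:env}, $N^k$ is also a critical point on $A^*$ of the concave function
$$S\mapsto L(w,S)-\frac1{2b}\|B_{V^k}(S-\tilde N)\|_{HS}^2,$$
and so it maximizes this function. By Lemma \ref{lem:HS},
$$G_{F^k}(N^k)=L(w,N^k)\ge L(w,S)-\tfrac12\|S-\tilde N\|_Y^2\qquad\text{for all }S\in A^* .$$
Take $S=(\tilde N+\hat N(w))/2$ and use \eqref{eq:id} twice. Since $w\in F$, we obtain
$$G_{F^k}(N^k)\ge\Phi(w)-\tfrac14\|\hat N(w)-\tilde N\|_Y^2=\tfrac12\Phi(w)+\tfrac12L(w,\tilde N)\ge\Jm-\frac g2 .$$
We stop with $F'=F^k$ and $N'=N^k$.

\emph{Case 2: $\|B_{V^k}(N^k-\tilde N)\|_{op}=\varepsilon$.} If $k=\lfloor bg/\varepsilon^2\rfloor$, then \eqref{eq:gain} gives
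$$G_{F^k}(N^k)\ge\Psi^k(N^k)+\frac{\varepsilon^2}{2b}\ge\Jm-g+\frac{(k+1)\varepsilon^2}{2b}\ge\Jm-\frac g2,$$
and we stop in the same way.

Otherwise we cut along a unit eigenvector $\varphi$ of the compact operator $B_{V^k}(N^k-\tilde N)$ with eigenvalue $\pm\varepsilon$. For every outcome, $V^{k+1}=V^k\cap\varphi^\perp$. Thus $N^k\in\mathcal C^{k+1}$ and
$$\|B_{V^{k+1}}(N^k-\tilde N)\|_{HS}^2=\|B_{V^k}(N^k-\tilde N)\|_{HS}^2-\varepsilon^2 .$$
Also $G_{F^{k+1}}\ge G_{F^k}$. Hence
$$\Psi^{k+1}(N^{k+1})\ge\Psi^{k+1}(N^k)\ge\Psi^k(N^k)+\frac{\varepsilon^2}{2b},$$
which proves \eqref{eq:gain} for $k+1$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $P,P_1,P_2\in L^2(\Omega)$ be arbitrary. There exist an amplitude system of order $m\le51\sqrt{\E}$ and a map $\bN_0\in A_m^*$, with $q_{\bN_0(a)}\ge\frac12$ on $V_a$ for every $a$, such that
\begin{equation}\label{eq:strong}
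\min_{u\in U}J(u)=\max_{\bN\in A_m^*}J^*(\bN)=J^*(\bN_0).
\end{equation}
A displacement $u=(u_\alpha,w)\in U$, with $a=\A(w)$, is a global minimizer of $J$ if and only if
\begin{enumerate}
\item[(i)] $N(u)=\bN_0(a)$;
\item[(ii)] $(w,v)_W+\int_\Omega\bN_0(a)\nabla w\cdot\nabla v\,dx=\langle v,P\rangle_{L^2}$ for all $v\in V_a$;
\item[(iii)] $a$ attains the infimum defining $J^*(\bN_0)$ in \eqref{eq:dual}.
\end{enumerate}
\end{thm}

\begin{proof}
Let $n\ge0$ be an integer, to be chosen below. The first amplitudes are those of the $n$-th Fourier system. Each of its fibres $F$ has direction $W_n$. On it $q_T\ge1$, and Theorem \ref{thm:exist} gives
$$G_F(T)\ge-R^2/2\ge\Jm-R^2/2 .$$
Starting from $(F,T)$, apply Lemma \ref{lem:half} repeatedly, using in stage $i=0,1,2,\dots$ the parameters
$$g_i=2^{-i-1}R^2,\qquad\varepsilon_i=\tfrac1{10}\big(\tfrac45\big)^i,\qquad\theta_i=1-\sum_{j<i}\varepsilon_j>\tfrac12 .$$
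For any outcomes, the total number of cuts is at most
$$\sum_{i\ge0}\frac{b_ng_i}{\varepsilon_i^2}=50\,b_nR^2\sum_{i\ge0}\Big(\frac{25}{32}\Big)^i\le\frac{s^2}{(2n+1)^2},\qquad s=\sqrt{229\,\E}.$$
So the affine space stops changing after finitely many stages. If necessary we then make further arbitrary cuts, until its codimension is exactly
$$m=(2n+1)^2-1+\big\lfloor s^2/(2n+1)^2\big\rfloor .$$
Each cutting vector is selected from the previous outcomes alone, and it is orthogonal to the previous vectors. We have therefore defined an amplitude system of order $m$.

Fix $a\in\R^m$. The fibre $F_a$ is contained in every affine space met on the way to it. Hence the tensor $N$ produced in stage $i$ lies in the closed convex set
$$\{N\in A^*:\ q_N\ge\tfrac12\text{ on }V_a\}$$
and satisfies $G_{F_a}(N)\ge\Jm-g_{i+1}$. Let $\bN_0(a)$ be the maximizer of $G_{F_a}$ on this set. Letting $i\to\infty$ gives $G_{F_a}(\bN_0(a))\ge\Jm$. With \eqref{eq:weak}, this proves \eqref{eq:strong}.

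If $s<1/3$, take $n=0$, so that $m=0$. Otherwise take the least $n$ with $(2n+1)^2\ge s/3$. Consecutive odd squares have ratio at most $9$, so $(2n+1)^2\le3s$. Therefore $m\le\frac{10}3s\le51\sqrt{\E}$.

Finally, put $N=\bN_0(a)$. By \eqref{eq:id} and \eqref{eq:strong},
$$J(u)-\Jm=\tfrac12\|N(u)-N\|_Y^2+\big[L(w,N)-G_{F_a}(N)\big]+\big[G_{F_a}(N)-J^*(\bN_0)\big].$$
The three terms are non-negative. They vanish exactly when (i), (ii) and (iii) hold, respectively. For the second term we use the convexity of $L(\cdot,N)$ on $F_a$.
\end{proof}

\begin{remark}
The construction uses neither a minimizer nor the value $\Jm$. Each mode comes from a concave maximization and a linear eigenvalue problem. What remains of the non-convexity is the $m$-dimensional infimum in \eqref{eq:dual}.

This infimum can be approximated on a finite grid, although the maps $\varphi_k$ may be discontinuous. Let $w_0$ minimize $\Phi$ and let $\delta>0$. Choose $a_k\in\delta\mathbb Z$ successively, nearest to $(w_0,\varphi_k(a_1,\dots,a_{k-1}))_W$. Then $|a|\le2R+\delta\sqrt m/2$, and $F_a$ contains a point $w'$ with $\|w'-w_0\|_W\le\delta\sqrt m/2$. Since $\Phi'(w_0)=0$,
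$$\Jm\le G_{F_a}(\bN_0(a))\le\Phi(w')=\Jm+O(\delta^2).$$
\end{remark}

The second principle uses more amplitudes. In return they are explicit and depend on the loads only through a bound for $\E$.

\begin{thm}\label{thm:fixed}
Suppose that $(2n+1)^2>4\E$, and put $\rho=1/(2\sqrt{b_n})$. For the $n$-th Fourier system there is a continuous map
$$\bN_0:\R^m\to\mathcal C=\{N\in A^*:\|N-T\|_Y\le\rho\}$$
with all the properties stated for $\bN_0$ in Theorem \ref{thm:main}. For the least admissible $n$, the order satisfies $m\le32\,\E$.
\end{thm}

\begin{proof}
The hypothesis says that $\rho>R$. By Lemma \ref{lem:HS}, $q_N\ge\frac12$ on $W_n$ for all $N\in\mathcal C$. Let $\bN_0(a)$ maximize $G_{F_a}$ on $\mathcal C$, and let $\phi(a)$ be the maximum. Let $\mathbf w(a)$ minimize $L(\cdot,\bN_0(a))$ on $F_a$.

By \eqref{eq:env} and concavity, $\bN_0(a)$ also maximizes $L(\mathbf w(a),\cdot)$ on $\mathcal C$. By \eqref{eq:id}, it is then the projection of $\hat N(\mathbf w(a))$ onto $\mathcal C$. Put $\sigma(a)=\|\hat N(\mathbf w(a))-T\|_Y$. If $\sigma(a)<\rho$, then
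\begin{equation}\label{eq:in}
\bN_0(a)=\hat N(\mathbf w(a)),\qquad\phi(a)=\Phi(\mathbf w(a))\ge\Jm .
\end{equation}
If $\sigma(a)\ge\rho$, two applications of \eqref{eq:id} give
\begin{equation}\label{eq:out}
\phi(a)=L(\mathbf w(a),T)+\tfrac12\sigma(a)^2-\tfrac12(\sigma(a)-\rho)^2\ge\tfrac12(\rho^2-R^2)>0\ge\Jm .
\end{equation}
This proves \eqref{eq:strong}, and the characterization (i)--(iii) follows as before.

For bounded $a$ and $N\in\mathcal C$, the minimizers of $L(\cdot,N)$ on $F_a$ are bounded. So $G_{F_a}(N)$ is locally Lipschitz in $a$, uniformly in $N\in\mathcal C$. Strong concavity now shows that $\bN_0$ is continuous. Then $\mathbf w$ is continuous too, since it solves a uniformly coercive linear problem.

If the least admissible $n$ is $0$, then $m=0$. Otherwise $(2n-1)^2\le4\E$, and $m=4n(n+1)\le8(2n-1)^2\le32\,\E$.
\end{proof}

\section{An auxiliary result on compressed global minimizers}

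For the lower bounds we need a global minimizer at which $q_{N_0}$ takes negative values. The idea is to bend a disc into a strongly curved cylinder, surround it by a ring in strong tension, and then compress its centre. The compression would buckle a flat plate, but it does not buckle the cylinder. Let $\DD_r$ denote the open disc of radius $r$ about the origin.

\begin{thm}\label{thm:cell}
There exist a displacement $\bar u=(\bar u_\alpha,\bar w)$, a symmetric tensor $\bar T\ge0$ and a function $\psi$, all smooth with compact support in $\DD_6$, such that $\bar N=N(\bar u)$ has the following properties.
\begin{enumerate}
\item[(a)] $\dv\bar T=\dv\bar N$ and $\int\bar N\nabla\bar w\,dx=0$.
\item[(b)] $\int\mathbf h\nabla^2\psi:\nabla^2\psi\,dx=1$ and $\int\bar N\nabla\psi\cdot\nabla\psi\,dx\le-4$.
\item[(c)] For all $\xi\in W^{1,2}(\DD_6;\R^2)$ and $z\in W^{2,2}(\DD_6)$,
\begin{equation}\label{eq:cell}
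\int_{\DD_6}\big(\mathbf h\nabla^2z:\nabla^2z+\bar N\nabla z\cdot\nabla z+H\eta:\eta\big)\,dx\ge0,
\end{equation}
where $\eta=e(\xi)+\sym(\nabla\bar w\otimes\nabla z)+\frac12\nabla z\otimes\nabla z$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: construction.} Let $\zeta\in C_c^\infty(\DD_3)$ be radial and equal to $1$ on $\DD_2$. Let $p\ge0$ be smooth on $[0,\infty)$, zero outside $(1,5)$, with $p'>0$ on $(1,4]$. Let $f$ be smooth, constant on $[0,3]$ and zero on $[11/2,\infty)$. With $r=|x|$, define
$$y^1=\Big(-\frac{\zeta x_1^3}6,0\Big)+p(r)\frac xr,\qquad w^1=\frac{\zeta x_1^2}2+f(r),\qquad\gamma^1=e(y^1)+\tfrac12\nabla w^1\otimes\nabla w^1 .$$
The terms containing $\zeta$ cancel in $\gamma^1$ on $\DD_2$ and vanish outside $\DD_3$. In both regions, using the polar frame,
$$\gamma^1=\big(p'+\tfrac12f'^2\big)\,e_r\otimes e_r+\frac pr\,e_\vartheta\otimes e_\vartheta .$$
On $2\le r\le3$ we have $f'=0$, and $e(p(r)x/r)$ is uniformly positive definite. After multiplying $p$ by a large constant, $\gamma^1\ge0$ there. Next choose $f$ with $f'^2\ge2|p'|$ on $[4,5]$. Then $N^1=H\gamma^1$ is positive semidefinite everywhere, zero on $\DD_1$, and positive definite on the annulus $1<r<2$.

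Take $\psi\in C_c^\infty(\DD_{1/2})$ normalized as in (b). Take an odd field $y^2\in C_c^\infty(\DD_1;\R^2)$ equal to $-Kx$ on $\DD_{1/2}$, and put $N^2=He(y^2)$. Fix $K$ so large that $\int N^2\nabla\psi\cdot\nabla\psi\,dx\le-4$. For $t>0$ set
$$\bar u=(t^2y^1+y^2,\ tw^1),\qquad\text{so that}\qquad\bar N=t^2N^1+N^2 .$$
Property (b) holds for all $t$. We show that (a) and (c) hold for all large $t$.

\emph{Step 2: property (a).} Both $\bar N$ and $\bar w$ are even under $x\mapsto-x$, so $\bar N\nabla\bar w$ has integral zero. Choose $\Theta\in C_c^\infty(\DD_2)$ equal to $\|N^2\|_\infty|x|^2/2$ on $\DD_{3/2}$, and put $\bar T=\bar N+\cof\nabla^2\Theta$. The added tensor is divergence free. Clearly $\bar T\ge0$ on $\DD_{3/2}$ and off the support of $\Theta$. The remaining set is a compact subset of the annulus, where $t^2N^1$ dominates for large $t$.

\emph{Step 3: property (c).} Suppose that \eqref{eq:cell} fails for a sequence $t_j\to\infty$, with fields $\xi_j,z_j,\eta_j$. The integrand is non-negative outside $\DD_1$. Hence
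\begin{equation}\label{eq:fail}
\int_{\DD_2}\big(\mathbf h\nabla^2z_j:\nabla^2z_j+t_j^2N^1\nabla z_j\cdot\nabla z_j+H\eta_j:\eta_j\big)\,dx<\|N^2\|_\infty s_j^2,
\end{equation}
where $s_j=\|\nabla z_j\|_{L^2(\DD_1)}$. In particular $s_j>0$.

Subtract a constant from $z_j$ so that its mean on the annulus is zero, and put $\chi_j=z_j/s_j$. By \eqref{eq:fail} and Poincar\'e's inequality, $\chi_j$ is bounded in $W^{2,2}(\DD_2)$. Along a subsequence, $\chi_j\to\chi$ in $W^{1,4}(\DD_2)$ and $t_j/(t_j+s_j)\to\tau\in[0,1]$. We have $\|\nabla\chi\|_{L^2(\DD_1)}=1$. Since $t_j\to\infty$, \eqref{eq:fail} also gives $\nabla\chi=0$, and so $\chi=0$, on the annulus.

Let $\Theta\in C_c^\infty(\DD_2)$ now be arbitrary, and put $S=\cof\nabla^2\Theta$. Then $\int S:e(\xi_j)\,dx=0$, and \eqref{eq:fail} yields
$$t_js_j\int S\nabla w^1\cdot\nabla\chi_j\,dx+\frac{s_j^2}2\int S\nabla\chi_j\cdot\nabla\chi_j\,dx=\int S:\eta_j\,dx=O(s_j).$$
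Divide by $s_j(t_j+s_j)$ and pass to the limit. On $\DD_2$ we have $\dv(S\nabla w^1)=S_{11}=\Theta_{,22}$. Therefore
$$-\tau\int_{\DD_1}\Theta_{,22}\,\chi\,dx+\frac{1-\tau}2\int_{\DD_1}S\nabla\chi\cdot\nabla\chi\,dx=0 .$$
On $\DD_1$, the function $\Theta$ can agree with any smooth function on $\R^2$. If $\tau=1$, it follows that $\chi=0$. If $\tau<1$, take $\Theta=x_1^2/2$ on $\DD_1$. This gives $\chi_{,2}=0$, and again $\chi=0$, because $\chi$ vanishes on the annulus. Both cases contradict $\|\nabla\chi\|_{L^2(\DD_1)}=1$.
\end{proof}

\section{On the optimal number of amplitudes}

We now show that the orders $\sqrt{\E}$ and $\E$ in Theorems \ref{thm:main} and \ref{thm:fixed} cannot be lowered. In this section $c$ and $C$ denote positive constants which depend only on $\Omega,\ell,h,\lambda,\mu$.

\begin{thm}\label{thm:sharp}
Let $m\ge0$ be an integer.
\begin{enumerate}
\item[(a)] There are loads in $C_c^\infty(\Omega)$ with $0<\E\le C(m+1)^2$ such that, for every amplitude system of order $m$,
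\begin{equation}\label{eq:gap}
\sup_{\bN\in A_m^*}J^*(\bN)\le\Jm-cR^2 .
\end{equation}
\item[(b)] For every fixed amplitude system of order $m$, there are loads in $C_c^\infty(\Omega)$ with $0<\E\le C(m+1)$ for which \eqref{eq:gap} holds.
\end{enumerate}
In both cases the gap remains positive for all loads in an $L^2$ neighbourhood of these.
\end{thm}

\begin{proof}
\emph{Step 1: the loads.} Let $k=2m+2$. Choose $k$ disjoint discs $\Omega_j=x^j+\DD_{6r}\subset\Omega$, with $r=ck^{-1/2}$, and write $y_j=(x-x^j)/r$. For a non-empty set $\mathcal I\subset\{1,\dots,k\}$ define
$$u_0=\sum_{j\in\mathcal I}\big(r^{-1}\bar u_\alpha(y_j),\ \bar w(y_j)\big),\qquad N_0=N(u_0)=r^{-2}\sum_{j\in\mathcal I}\bar N(y_j).$$
Let $w_0$ be the deflection of $u_0$. We take the loads for which $u_0$ is a critical point:
$$P_\alpha=-(N_0)_{\alpha\beta,\beta},\qquad P=D\Delta^2w_0-\dv(N_0\nabla w_0).$$
For $(\xi,z)\in U$ and $\eta=\gamma(u_0+(\xi,z))-\gamma(u_0)$, expansion of $J$ gives
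$$J(u_0+(\xi,z))-J(u_0)=\frac12\int_\Omega\big(\mathbf h\nabla^2z:\nabla^2z+N_0\nabla z\cdot\nabla z+H\eta:\eta\big)\,dx .$$
For $j\in\mathcal I$, the integral over $\Omega_j$ is $r^{-2}$ times the integral in \eqref{eq:cell} for the fields $r\xi(x^j+r\,\cdot)$ and $z(x^j+r\,\cdot)$. Elsewhere $N_0=0$. So $u_0$ is a global minimizer.

\emph{Step 2: their size.} The tensor $r^{-2}\sum_{j\in\mathcal I}\bar T(y_j)$ is positive semidefinite and belongs to $A^*$. Hence $\|T\|_Y^2\le C|\mathcal I|r^{-2}$. For $v\in W$,
$$\langle v,P\rangle_{L^2}=(w_0,v)_W+\sum_{j\in\mathcal I}\int_{\Omega_j}N_0\nabla w_0\cdot\nabla v\,dx .$$
Here $\|w_0\|_W^2\le C|\mathcal I|r^{-2}$. On each $\Omega_j$ the field $N_0\nabla w_0$ has mean zero and $L^2$ norm at most $Cr^{-2}$. By Poincar\'e's inequality, the $j$-th integral is at most $Cr^{-1}\|\nabla^2v\|_{L^2(\Omega_j)}$ in absolute value. It follows that
\begin{equation}\label{eq:size}
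R^2\le C|\mathcal I|r^{-2}\le C|\mathcal I|k .
\end{equation}

\emph{Step 3: the gap.} The functions $\psi_j=r\psi(y_j)$, $1\le j\le k$, are orthonormal in $W$ and have disjoint supports. Let $F$ be the fibre containing $w_0$, let $V$ be its direction, and put
$$X=V\cap\operatorname{span}\{\psi_1,\dots,\psi_k\},\qquad p_j=\|\Pi_X\psi_j\|_W^2,$$
where $\Pi_X$ is the orthogonal projection onto $X$. Then $0\le p_j\le1$ and $\sum_jp_j=\dim X\ge k/2$.

Let $N\in Y$ satisfy $G_F(N)>-\infty$. Then $q_N\ge0$ on $V$. Put $\delta_j=\|N-N_0\|_{L^2(\Omega_j)}$. By Theorem \ref{thm:cell}(b) and the bound $\|\nabla\psi_j\|_4^2\le Cr$, each $v=\sum_jv_j\psi_j\in X$ satisfies
\begin{equation}\label{eq:test}
0\le q_N(v)\le\sum_{j=1}^kv_j^2(1+Cr\delta_j)-4\sum_{j\in\mathcal I}v_j^2 .
\end{equation}

For (a), take $\mathcal I=\{1,\dots,k\}$. Summing \eqref{eq:test} over an orthonormal basis of $X$ gives
$$3\sum_jp_j\le Cr\sum_jp_j\delta_j\le Cr\Big(\sum_jp_j\Big)^{1/2}\|N-N_0\|_2 .$$

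For (b), the space $V$ is the same for all fibres, so the $p_j$ are known before the loads are chosen. Take $\mathcal I=\{i\}$ with $p_i\ge1/2$. The function $v=\Pi_X\psi_i$ has $v_i=p_i$ and $\sum_jv_j^2=p_i$. Thus \eqref{eq:test} gives
$$1\le4p_i-1\le Cr\|N-N_0\|_2 .$$

In both cases $\|N-N_0\|_Y^2\ge c|\mathcal I|r^{-2}$. By \eqref{eq:id}, every $N\in A^*$ with $G_F(N)>-\infty$ therefore satisfies
\begin{equation}\label{eq:last}
G_F(N)\le L(w_0,N)\le J(u_0)-c|\mathcal I|r^{-2}.
\end{equation}
Together with \eqref{eq:size} and $J(u_0)=\Jm$, this proves \eqref{eq:gap} and the upper bounds for $\E$. Also $R>0$, because $0<\|w_0\|_W\le2R$.

The derivation of \eqref{eq:last} remains valid if we keep $u_0$ and change the loads. The value $\Jm$ is a concave and locally bounded function of the loads in $L^2$, hence a continuous one. So $J(u_0)-\Jm$ stays small for nearby loads, and the gap persists.
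\end{proof}

\section{A semidefinite formulation for generic loads}

In this section we replace the infimum over the amplitudes by operator inequalities. Fix $n\ge1$ with $(2n+1)^2>4\E$ and keep the notation of Theorem \ref{thm:fixed} and its proof. Write each deflection as $w_a+v$, with $w_a=\sum_ka_k\varphi_k$ and $v\in W_n$. The amplitudes of all minimizers lie in the interior of the ball $\mathcal B=\{a\in\R^m:|a|\le2\rho\}$.

Let $\mathcal Q_d$ be the cone of functions of $(a,v)$ given by a bounded non-negative quadratic form in the variables $(a^\nu,a^\nu v)\in\R\times W_n$, where $\nu$ runs over the multi-indices with $|\nu|\le d$. Put $\mathcal M_d=\mathcal Q_d+(4\rho^2-|a|^2)\mathcal Q_d$ and
\begin{equation}\label{eq:sdp}
t_d=\sup\big\{t:\ L(w_a+v,\bN(a))-t\in\mathcal M_d,\ \ \bN\in A_m^*\text{ polynomial},\ \deg\bN\le d\big\}.
\end{equation}

This is a semidefinite problem in Hilbert space, involving finitely many tensor fields. Indeed, write $\bN(a)=\sum_\nu a^\nu N_\nu$. We may replace $\|\bN(a)\|_Y^2$ in $L$ by $\sum\Gamma_{\nu\nu'}a^{\nu+\nu'}$, where $\Gamma$ is a new unknown matrix which dominates the Gram matrix of the $N_\nu$. By a Schur complement, this last condition is a linear operator inequality. All other constraints are linear equations or positivity conditions on operators.

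We call a minimizer $w_0$ of $\Phi$ \emph{non-degenerate} if $\Phi''(w_0)$ is coercive on $W$.

\begin{thm}\label{thm:sdp}
\begin{enumerate}
\item[(a)] For all loads, $t_d$ is non-decreasing and converges to $\Jm$.
\item[(b)] If $\Phi$ has finitely many global minimizers, all non-degenerate, then for some finite $d$ we have $t_d=\Jm$, and the supremum in \eqref{eq:sdp} is attained.
\item[(c)] For all $P_1,P_2\in L^2(\Omega)$, the loads $P$ for which the global minimizer is unique and non-degenerate form an open dense subset of $L^2(\Omega)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\mathcal M=\bigcup_d\mathcal M_d$. Let $\Sigma\subset\mathcal M$ consist of the polynomials $\sigma_0+(4\rho^2-|a|^2)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares in $\R[a]$. We use two published results. By Putinar \cite{Pu}, a polynomial which is positive on $\mathcal B$ belongs to $\Sigma$. By Marshall \cite[Theorem 9.5.3]{Ma}, restated in \cite[Theorem 2.4]{Ni}, the same holds for a polynomial which is non-negative on $\mathcal B$, provided each of its zeros in $\mathcal B$ is an interior point with positive definite Hessian.

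\emph{Step 1.} Let $\bN\in A_m^*$ be a polynomial with $\|\bN(a)-T\|_Y<3\rho/2$ on $\mathcal B$. We claim that there is a finite decomposition
\begin{equation}\label{eq:bary}
\bN(a)=\sum_js_j(a)S_j,\qquad\sum_js_j(a)=1,
\end{equation}
with $s_j\in\Sigma$, $S_j\in A^*$ and $\|S_j-T\|_Y\le3\rho/2$.

The affine hull of $T$ and the values of $\bN$ has finite dimension. In it, choose a polytope with vertices $S_j$ as required which contains $\bN(\mathcal B)$ in its relative interior. The linear equations \eqref{eq:bary} have a polynomial solution $s^0(a)$. For each $a\in\mathcal B$ they also have a strictly positive solution. A partition of unity gives a strictly positive solution $s^0+s^1$ on $\mathcal B$, where $s^1$ is continuous with values in the kernel of the equations. Approximate $s^1$ uniformly by a polynomial with values in that kernel, and apply Putinar's theorem. This proves the claim.

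\emph{Step 2.} Let $\mathsf r(a,N,v)\in W_n$ be the gradient of $L(w_a+v,N)$ in $v$, and define the polynomial
$$\mathcal F(a,N,v)=L(w_a+v,N)-2\|\mathsf r(a,N,v)\|_W^2 .$$
Let $y=(\bN,\mathbf v)$, where $\bN$ is as in Step 1 and $\mathbf v:\R^m\to W_n$ is a polynomial. Put $z=v-\mathbf v(a)$. Expanding $L$ about $\mathbf v(a)$ gives
\begin{align*}
L(w_a+v,\bN(a))={}&\mathcal F(a,y(a))+2\big\|\mathsf r(a,y(a))+\tfrac14z\big\|_W^2\\
&+\tfrac12\sum_js_j(a)\big(q_{S_j}(z)-\tfrac14\|z\|_W^2\big).
\end{align*}
By Lemma \ref{lem:HS}, $q_{S_j}\ge\frac14$ on $W_n$. So the last two terms belong to $\mathcal M$. Consequently, $t$ is feasible in \eqref{eq:sdp} for some $d$ whenever $\mathcal F(a,y(a))-t\in\Sigma$.

\emph{Step 3: proof of (a).} The feasible sets increase with $d$. Evaluating the constraint at a minimizer and using \eqref{eq:id} gives $t_d\le\Jm$. The map $y_0(a)=(\bN_0(a),\mathbf w(a)-w_a)$ is continuous, and
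$$\mathcal F(a,y_0(a))=\phi(a)\ge\Jm .$$
Let $t<\Jm$. By the Weierstrass theorem, there is a polynomial $y$ with values in $A^*\times W_n$, as close to $y_0$ on $\mathcal B$ as we wish. Since $\mathcal F$ is Lipschitz on bounded sets, we can arrange that Step 1 applies and that $\mathcal F(a,y(a))>t$ on $\mathcal B$. Putinar's theorem and Step 2 show that $t$ is feasible.

\emph{Step 4: proof of (b).} Let $a^1,\dots,a^k$ be the amplitudes of the minimizers. By Theorem \ref{thm:fixed}, \eqref{eq:in} and \eqref{eq:out}, these are exactly the points where $\phi=\Jm$, and the minimizers are the $\mathbf w(a^j)$. Moreover $\sigma(a^j)<\rho$, so \eqref{eq:in} holds near each $a^j$.

The function $\Phi-L(\cdot,\hat N(w))$ is non-negative and vanishes at $w$. Therefore
\begin{equation}\label{eq:hess}
\Phi'(w)=\partial_wL(w,\hat N(w)),\qquad\Phi''(w)[z,z]\ge q_{\hat N(w)}(z).
\end{equation}
Thus, for $a$ near $a^j$, the form $\Phi'(\mathbf w(a))$ vanishes on $W_n$ and $\Phi''(\mathbf w(a))$ is coercive on $W_n$. By the implicit function theorem, $y_0$ is smooth near $a^j$. Since $\|\mathbf w(a)-\mathbf w(a^j)\|_W\ge|a-a^j|$, non-degeneracy and the compactness of $\mathcal B$ give $\kappa>0$ with
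$$\phi-\Jm\ge\kappa\,\omega\ \text{ on }\mathcal B,\qquad\omega(a)=\prod_j|a-a^j|^2 .$$

Let $y_1$ be a polynomial with values in $A^*\times W_n$ which has the same second order Taylor expansion as $y_0$ at each $a^j$. Then $(y_0-y_1)/\omega$ extends continuously to $\mathcal B$, with values in the linear space $(A^*-T)\times W_n$. Approximate it within $\varepsilon$ by a polynomial $y_2$ with values in that space, and put $y=y_1+\omega y_2$. Then $\|y-y_0\|\le\varepsilon\omega$ on $\mathcal B$. For small $\varepsilon$, Step 1 applies and
$$\mathcal F(a,y(a))-\Jm\ge\tfrac12\kappa\,\omega(a)\quad\text{on }\mathcal B .$$
Marshall's theorem and Step 2 show that $t=\Jm$ is feasible.

\emph{Step 5: proof of (c).} Suppose that the minimizer $w_0$ for $P$ is unique and non-degenerate, and let $P^j\to P$ in $L^2$. Any minimizers $w^j$ for $P^j$ form a bounded minimizing sequence for $\Phi$, so $w^j\rightharpoonup w_0$. The convergence is strong, because $\Phi-\frac12\|\cdot\|_W^2$ is sequentially weakly continuous. The Hessian $\Phi''$ does not depend on $P$ and is coercive in a ball about $w_0$. So for large $j$ the minimizer is unique and non-degenerate. This proves openness.

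For density, fix $P$ and an admissible $n$. For $c\in\R^m$, the function $\Phi_c(w)=\Phi(w)-c\cdot\A(w)$ is the energy obtained by adding to $P$ a trigonometric polynomial which depends linearly on $c$. For small $c$ the same $n$ remains admissible.

The function $j(c)=\min\Phi_c$ is finite and concave. By Alexandrov's theorem \cite{EG}, it has a second order expansion at almost every point. Choose such a point $c$, as small as we wish, and put $a^0=-\nabla j(c)$. There is $M$ such that, for all small $c'\in\R^m$ and all $w\in W$,
$$\Phi_c(w)\ge j(c+c')+c'\cdot\A(w)\ge j(c)+c'\cdot(\A(w)-a^0)-M|c'|^2 .$$
Taking $c'=\varepsilon(\A(w)-a^0)$ with a small fixed $\varepsilon>0$ gives
$$\Phi_c(w)\ge j(c)+\tfrac\varepsilon2|\A(w)-a^0|^2\qquad\text{whenever }\A(w)\in\mathcal B .$$
So all minimizers have amplitude $a^0$. By Theorem \ref{thm:fixed} there is only one, say $w_0$.

The non-negative form $Q(z)=\Phi_c''(w_0)[z,z]$ satisfies $Q(z)\ge\varepsilon|\A(z)|^2$ on $W$. By \eqref{eq:hess} it also satisfies $Q(v)\ge\frac12\|v\|_W^2$ on $W_n$. For $z=w_a+v$, the triangle inequality for the seminorm $Q^{1/2}$ gives
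$$\|v\|_W\le\sqrt2\,\big(Q(z)^{1/2}+Q(w_a)^{1/2}\big).$$
Here $Q(w_a)$ is at most a constant times $|a|^2$, and $|a|^2\le Q(z)/\varepsilon$. Hence $Q$ is coercive.
\end{proof}

\end{document}
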